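\documentclass[11pt]{article}
\usepackage[scale=.7,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Probabilistic coherence without a choice of scoring rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An incoherent forecast is dominated by a coherent one under any given proper scoring rule, but the dominating forecast changes with the rule. We prove that, on a suitable finite list of questions involving a fair random device, one coherent rival is more accurate in every state under all anonymous, truth-directed measures of inaccuracy at once. The measures need not be proper, continuous or additive. Without the device, we determine exactly which continuous forecasts on an atomless space escape such domination, and which escape simultaneous domination under all proper rules.
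\end{abstract}

\section{Introduction}

A forecast that violates the probability calculus can be replaced by one that obeys it and scores better whatever happens. \citet{Predd} proved this for every proper scoring rule. As an argument for probability, their theorem faces two familiar objections.
\begin{itemize}
\item The replacement depends on the rule. A forecaster who has not settled on a rule may find that each proposed replacement makes matters worse by some legitimate standard.
\item The rule has to be proper. Propriety is defined through expectations, so it can be suspected of presupposing the conclusion.
\end{itemize}

\noindent
We prove a domination theorem that uses neither a choice of rule nor propriety (Theorem~\ref{thm1}). The comparison is made on questions that combine the original events with the spin of a fair wheel. We then determine what can be proved with no wheel (Theorem~\ref{thm2}). There, the continuous forecasts that no single rival beats under all proper rules are those with a probability measure for each level of confidence.

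Section~\ref{intuitive} gives an example and reviews earlier work. Section~\ref{frame} states the theorems, which rest on the three propositions of Section~\ref{three}. In the last section we show, among other things, that for proper rules the questions can be fixed before the forecast is known.

\section{An intuitive account}\label{intuitive}

Suppose you give the estimates $.2$ and $.4$ to an event $E$ and its complement $F$. A rival who says $.4$ and $.6$ has a smaller sum of squared errors in either case. But no coherent rival beats you under all proper rules (see the remark after Lemma~\ref{threshold}).

Now a fair ten-sided die is to be rolled, and you are asked about this event: either $E$ occurs and the die shows one of the faces 1--8, or $E$ fails and the die shows one of the faces 1--3. Your estimate is $(.2)(.8)+(.8)(.3)=.4$. Shifting the faces cyclically gives ten questions of the same type. Table~\ref{tab} describes four types, hence forty questions.

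\begin{table}[h]
\centering\small
\begin{tabular}{c|cc|cc|cc}
 & \multicolumn{2}{c|}{Faces if the event} & \multicolumn{2}{c|}{Estimate} & \multicolumn{2}{c}{Number true, of ten}\\
Event & occurs & fails & yours & rival's & if $E$ & if $F$\\\hline
$E$ & 8 & 3 & .4 & .5 & 8 & 3\\
$F$ & 7 & 2 & .4 & .5 & 2 & 7\\\hline
$E$ & 1 & 6 & .5 & .4 & 1 & 6\\
$F$ & 2 & 7 & .5 & .4 & 7 & 2
\end{tabular}
\caption{Forty questions. The last two columns do not depend on the roll.}\label{tab}
\end{table}

Whatever happens, ten of the first twenty questions come out true, and eight of the last twenty. So the rival's record is yours, up to order, except that two truths have been raised from $.4$ to $.5$ and two falsehoods lowered from $.5$ to $.4$. Anyone who prefers estimates nearer the truth, and treats the questions alike, must prefer the rival. We say that the rival dominates you \textbf{outright}. Theorem~\ref{thm1} shows that every incoherent forecast can be beaten in this way and that no coherent one can. The questions are tailored to the forecast, as the stakes of a Dutch book are.

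The example assumes that you combine your estimates with the known chances of the die in the usual way. To see what remains without this assumption, think of a client who acts whenever your estimate exceeds a level $t$. Call your forecast \textbf{levelwise coherent} if, for each $t$, some probability measure would have led that client to the same actions. Different clients may require different measures. By Theorem~\ref{thm2}, this is exactly what all proper rules together demand of a continuous forecast.

Domination was introduced into the subject by \citet{deFinetti}, for the quadratic rule. \citet{Lindley} allowed improper rules and obtained probabilities up to a transformation that depends on the rule. After \citet{Predd}, discontinuous rules were studied by \citet{SSK}, and additivity was removed by \citet{Pettigrew22}, \citet{Nielsen} and \citet{Pruss}. The last of these papers finds the weakest continuity condition that suffices. These extensions all retain propriety and fix the rule before choosing the rival.

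The first objection above is due to Bronfman; see \citet[Ch.~5]{Pettigrew16}. For the second, see \citet{Hajek} and \citet[Ch.~11]{Norton}. \citet{Mohri} give impossibility results for improving many Bregman divergences by one projection. Simultaneous guarantees for bounded proper rules are available in repeated forecasting \citep{FosterHart}, but they are asymptotic and use past outcomes.

Several of our ingredients are borrowed. Combining events with a chance device goes back to \citet{AA}. The ordering of records behind outright domination is that of \citet{VM}, and the decomposition of a proper rule into levels is due to \citet{Schervish}. Exchanging estimates is a known cure for failures of monotonicity \citep{CFG}, and \citet{vanFraassen} argued for coherence from frequencies in an enlarged list of questions. \citet{Kelley} defends judging an infinite forecast on its finite parts. The separation argument at a single level is of the kind used by \citet{Scott} and \citet{Rothschild}. Finally, levelwise coherent forecasts are analogues of the implicit utility representations of \citet{Chew}, \citet{Dekel} and \citet{GKP}. To our knowledge they have not been connected with accuracy before.

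\section{Framework and Main Results}\label{frame}

Consider a finite list of $N$ events in a sample space, with repetitions allowed. Each point of the space determines a \textbf{truth vector} $v\in\{0,1\}^N$. A \textbf{forecast} for the list is a vector $x\in[0,1]^N$. It is \textbf{coherent} if its entries are the probabilities of the events under one probability measure.

Following \citet{Predd}, a \textbf{proper scoring rule} is a continuous function $s:\{0,1\}\times[0,1]\to[0,\infty]$ such that, for every $\pi\in[0,1]$, the only minimizer of $\pi s(1,\cdot)+(1-\pi)s(0,\cdot)$ is $\pi$. It is necessarily finite at estimates in $(0,1)$. The \textbf{penalty} of $x$ at $v$ is $\sum_j s(v_j,x_j)$. One forecast \textbf{strongly dominates} another under $s$ if its penalty is smaller at every point of the sample space.

\begin{defn}\label{outright}
A forecast $y$ is \textbf{no worse} than $x$ at $v$ if there is a permutation $\sigma$ such that, for all $j$,
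\[
v_{\sigma(j)}=v_j\qquad\text{and}\qquad |v_j-y_{\sigma(j)}|\le |v_j-x_j| .
\]
It is \textbf{better} if, in addition, one of these inequalities is strict. It \textbf{dominates $x$ outright} if it is better at every point of the sample space.
\end{defn}

Call a real function $I(v,x)$ an \textbf{inaccuracy measure} if it has two properties. It is \emph{anonymous}: permuting $v$ and $x$ together leaves it unchanged. And it is \emph{truth-directed} \citep{Joyce}: it strictly decreases when one $x_j$ moves closer to $v_j$. If $y$ is better than $x$ at $v$, then clearly $I(v,y)<I(v,x)$ for every inaccuracy measure. Lemma~\ref{threshold} gives the converse. Penalties from proper rules are anonymous and truth-directed wherever they are finite, and every rival constructed below has finite penalty.

\subsection*{With a wheel}

Fix events $E_1,\dots,E_n$ in a nonempty set $\Omega$. Write $v_\omega$ for their truth vector at $\omega$, and $V$ for the set of these vectors. The coherent forecasts for $E_1,\dots,E_n$ form the convex hull $\conv V$ \citep[Proposition~1]{Predd}. The \textbf{wheel} is the circle $\T=\mathbb R/\mathbb Z$. An \textbf{arc} is a half-open interval $R\subseteq\T$, of length $|R|\in[0,1]$.

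\begin{defn}
A \textbf{question} is a triple $Q=(i,R_0,R_1)$, where $i\le n$ and $R_0,R_1$ are arcs. It stands for the event $(E_i^c\times R_0)\cup(E_i\times R_1)$ in $\Omega\times\T$. A forecast $f\in[0,1]^n$ gives it the estimate
\begin{equation}\label{induced}
f(Q)=(1-f_i)|R_0|+f_i|R_1| .
\end{equation}
A \textbf{questionnaire} is a finite list of questions.
\end{defn}

\noindent
Each question concerns only one $E_i$, so (\ref{induced}) imposes no relation among $f_1,\dots,f_n$.

\begin{thm}\label{thm1}
Let $f\in[0,1]^n$.
\begin{enumerate}
\item If $f$ is coherent, then on any questionnaire the only forecast that is everywhere no worse than the one given by $f$ is that forecast itself.
\item If $f$ is incoherent, then on some questionnaire it is dominated outright by the coherent forecast nearest to it in Euclidean distance.
\item More generally, $g\in[0,1]^n$ dominates $f$ outright on some questionnaire if and only if there are weights $w_i\ge0$ with
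\begin{equation}\label{W}
W(v):=\sum_{i=1}^n w_i\big[(v_i-f_i)^2-(v_i-g_i)^2\big]>0\qquad\text{for all }v\in V .
\end{equation}
\end{enumerate}
\end{thm}

\noindent
The domination in (b) holds at every position of the wheel, so no expectation is taken. Part (c) recovers the quadratic rule from a criterion that mentions no rule.

\subsection*{Without a wheel}

Now let $(\Omega,\mathcal A,\lambda)$ be an atomless probability space. A \textbf{continuous forecast} is a function $f:\mathcal A\to[0,1]$ such that $f(E_k)\to f(E)$ whenever $\lambda(E_k\triangle E)\to0$. The measure $\lambda$ serves only to say which events are close. We do not assume that $f$ is monotone, or even that $f(\emptyset)=0$.

\begin{defn}\label{levelwise}
A continuous forecast $f$ is \textbf{levelwise linear} if for each $t\in(0,1)$ there are a probability measure $\mu_t\ll\lambda$ and a number $c_t\in(0,1)$ such that, for all $E\in\mathcal A$,
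\[
f(E)<t\ \Rightarrow\ \mu_t(E)<c_t,\qquad\quad f(E)>t\ \Rightarrow\ \mu_t(E)>c_t .
\]
It is \textbf{levelwise coherent} if one can take $c_t=t$ for all $t$.
\end{defn}

\begin{thm}\label{thm2}
Let $f$ be a continuous forecast.
\begin{enumerate}
\item If $f$ is levelwise linear, then on no finite list is a different forecast everywhere no worse than $f$. Otherwise, on some finite list, $f$ is dominated outright by a probability measure equivalent to $\lambda$.
\item If $f$ is levelwise coherent, then on any finite list, each different forecast has a larger penalty than $f$ at some point under some proper rule. Otherwise, on some finite list, one probability measure equivalent to $\lambda$ strongly dominates $f$ under all proper rules.
\end{enumerate}
\end{thm}

Levelwise coherence is strictly weaker than coherence. For probability measures $\alpha,\beta$ equivalent to $\lambda$, the forecast
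\[
f(E)=\frac{\alpha(E)}{\alpha(E)+\beta(E^c)}
\]
is levelwise coherent, with $\mu_t=(1-t)\alpha+t\beta$. If $\alpha(E)=.5$ and $\beta(E)=.9$, it gives $5/6$ to $E$ and $5/14$ to $E^c$. Thus some assumption such as (\ref{induced}) is unavoidable in a rule-independent argument for coherence, however long the lists may be. For continuous forecasts, it is enough that events with equal estimates be interchangeable.

\begin{cor}\label{cor1}
Let $(\Omega_0,\mathcal A_0,\lambda_0)$ be atomless, and let $f$ be a continuous forecast on $\Omega_0\times\T$ with the product measure. Suppose that $f(\Omega_0\times R)=|R|$ for every arc $R$, and that $f(E\times R)$ depends only on $f(E\times\T)$ and $|R|$. Then either $E\mapsto f(E\times\T)$ is a probability measure, or $f$ is dominated outright by a probability measure on some finite list.
\end{cor}

\noindent
The two suppositions do not themselves imply additivity. They hold for the minimum of $\alpha\otimes\text{length}$ and $\beta\otimes\text{length}$, for any probability measures $\alpha,\beta\ll\lambda_0$.

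\section{Three Propositions}\label{three}

The first proposition turns any quadratic comparison into an exchange of two estimates.

\begin{prop}\label{transfer}
Let $f\ne g$ in $[0,1]^n$, let $w_i\ge0$, and let $W$ be the sum in (\ref{W}). For every $c\in(0,1)$ there are numbers $0<a<c<b<1$ and a questionnaire $A_1,\dots,A_p,B_1,\dots,B_p$ such that
\[
f(A_j)=g(B_j)=a,\qquad g(A_j)=f(B_j)=b\qquad(j\le p),
\]
and more of the $A_j$ than of the $B_j$ are true at every $(\omega,\theta)$ with $W(v_\omega)>0$.
\end{prop}

The other two concern continuous forecasts. For a list $A_1,\dots,A_p,B_1,\dots,B_q$, put
\begin{equation}\label{G}
G_u=\sum_{i=1}^p(\one_{A_i}-u)+\sum_{j=1}^q(u-\one_{B_j}) .
\end{equation}
This is the gain from buying the $A_i$ and selling the $B_j$, all at the price $u$.

\begin{defn}
The list is a \textbf{book at level} $t\in(0,1)$ against $f$ if $f(A_i)<t$ for all $i$, $f(B_j)>t$ for all $j$, and $G_t>0$ everywhere. The book is \textbf{balanced} if $p=q$.
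\end{defn}

\begin{prop}\label{separation}
Let $f$ be a continuous forecast with $f(\emptyset)=0$ and $f(\Omega)=1$. If there is no balanced book against $f$ at any level, then $f$ is levelwise linear. If there is no book against $f$ at any level, then $f$ is levelwise coherent.
\end{prop}

\begin{prop}\label{structure}
The relation
\begin{equation}\label{sign}
\operatorname{sign}\big(f(E)-t\big)=\operatorname{sign}\big(\mu_t(E)-t\big)\qquad(E\in\mathcal A,\ 0<t<1)
\end{equation}
is a bijection between levelwise coherent forecasts and families of probability measures $\mu_t\ll\lambda$ such that
\begin{equation}\label{test}
\mu_u(E)\le u\ \Rightarrow\ \mu_t(E)<t\qquad(E\in\mathcal A,\ 0<u<t<1).
\end{equation}
This family is the only one that satisfies Definition~\ref{levelwise} for $f$ with $c_t=t$. It is constant if and only if $f$ is a probability measure.
\end{prop}

\noindent
In statistical terms, (\ref{test}) says that no test of $\mu_u$ of size $u$ attains power $t$ against $\mu_t$. The measure may drift with the level, and this is the only limit on its speed.

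\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

We start with two lemmas about finite lists.

\begin{lem}\label{exchange}
Let $0<a<b<1$. Let $x$ assign $a$ to $A_1,\dots,A_p$ and $b$ to $B_1,\dots,B_q$, and let $y$ do the reverse. Suppose $G_u(\omega)>0$ for all $u\in[a,b]$. Then $y$ has a smaller penalty than $x$ at $\omega$ under every proper rule. If $p=q$, then $y$ is better than $x$ at $\omega$.
\end{lem}

\begin{proof}
The function $D(\pi)=\pi[s(1,a)-s(1,b)]+(1-\pi)[s(0,a)-s(0,b)]$ is affine, and propriety gives $D(a)<0<D(b)$. Hence $D(\pi)=\kappa(\pi-u)$ for some $\kappa>0$ and $u\in(a,b)$. The penalty of $x$ minus that of $y$ is
\[
\sum_i D(\one_{A_i}(\omega))-\sum_j D(\one_{B_j}(\omega))=\kappa G_u(\omega)>0 .
\]
Now let $p=q$, and suppose $k$ of the $A_i$ and $l$ of the $B_j$ are true. Then $k-l=G_u(\omega)>0$. Among true events, $x$ uses the value $b$ exactly $l$ times and $y$ uses it $k$ times. Among false events, $x$ uses it $p-l$ times and $y$ uses it $p-k$ times. All other values equal $a$. So $y$ is better.
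\end{proof}

\begin{lem}\label{threshold}
Let $x,y\in[0,1]^N$ and $v\in\{0,1\}^N$. Put $\Delta_j(t)=\one[y_j>t]-\one[x_j>t]$.
\begin{enumerate}
\item $y$ is no worse than $x$ at $v$ if and only if
\begin{equation}\label{counts}
\sum_j v_j\Delta_j(t)\ \ge\ 0\ \ge\ \sum_j(1-v_j)\Delta_j(t)\qquad\text{for all }t .
\end{equation}
It is better if and only if, in addition, one of these inequalities is strict for some $t$. This is the case whenever $I(v,y)<I(v,x)$ for all inaccuracy measures $I$.
\item If $\sum_j(v_j-t)\Delta_j(t)<0$ for some $t\in(0,1)$ that is not an entry of $x$ or $y$, then some proper rule gives $y$ a larger penalty than $x$ at $v$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Sort the estimates of the true events. The sorted entries of $y$ are termwise at least those of $x$ exactly when, for each $t$, at least as many of them exceed $t$. The sorted lists agree exactly when all these counts agree. False events are treated in the same way, which proves the two equivalences.

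For the last assertion, count either the true events with estimate at most $t$ or the false events with estimate above $t$. Adding $\epsilon\sum_j|v_j-x_j|$ to either count gives an inaccuracy measure. Letting $\epsilon\downarrow0$ yields (\ref{counts}), and the measure $\sum_j|v_j-x_j|$ excludes equality throughout.

(b) For a positive continuous function $h$ on $[0,1]$, let
\[
s(0,z)=\int_0^z u\,h(u)\,du,\qquad s(1,z)=\int_z^1(1-u)h(u)\,du .
\]
The expected score under $\pi$ has derivative $(z-\pi)h(z)$, so $s$ is proper. The penalty of $x$ minus that of $y$ is $\int_0^1\sum_j(v_j-u)\Delta_j(u)\,h(u)\,du$. The sum is bounded, and it is continuous and negative near $t$. So the integral is negative when $h$ is sufficiently concentrated near $t$.
\end{proof}

This justifies the claim in Section~\ref{intuitive} about $x=(.2,.4)$. If a coherent $y$ has $y_1>.2$, apply (b) with $v=(0,1)$ and $t$ slightly above $.2$. Otherwise $y_2\ge.8$, and (b) applies with $v=(1,0)$ and $t=.6$.

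\begin{proof}[Proof of Theorem \ref{thm1}]
We begin with (c). If (\ref{W}) holds, Proposition~\ref{transfer} and Lemma~\ref{exchange} give outright domination. Conversely, outright domination makes the sum of squared errors of $g$ smaller than that of $f$ at every $(\omega,\theta)$. For $Q=(i,R_0,R_1)$ and $v=v_\omega$,
\[
\int_\T\big(\one_Q(\omega,\theta)-f(Q)\big)^2d\theta=(|R_1|-|R_0|)^2(v_i-f_i)^2+|R_{v_i}|\,(1-|R_{v_i}|),
\]
and likewise for $g$. So (\ref{W}) holds when $w_i$ is the sum of $(|R_1|-|R_0|)^2$ over the questions with index $i$.

For (b), let $g$ be the point of $\conv V$ nearest to $f$. Then
\begin{equation}\label{pyth}
\|v-f\|^2-\|v-g\|^2\ge\|f-g\|^2>0\qquad(v\in V),
\end{equation}
so (c) applies with all $w_i=1$.

For (a), let $f$ come from the measure $\mu$. Its estimates $x$ on a questionnaire are the probabilities of the questions under $\mu\otimes\text{length}$. Under this measure the expected sum of squared errors of any $y$ exceeds that of $x$ by $\|y-x\|^2$. If $y$ is everywhere no worse than $x$, it follows that $y=x$.
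\end{proof}

We use two standard facts about atomless spaces.

\medskip\noindent
\textbf{Chains.} Events $C\subseteq D$ are joined by an increasing family $(C_r)_{0\le r\le1}$ with $C_0=C$, $C_1=D$ and $\lambda(C_r)$ continuous in $r$. A continuous forecast takes every value between $f(C)$ and $f(D)$ along such a chain.

\medskip\noindent
\textbf{Convexity.} Probability measures $\mu,\mu'\ll\lambda$ are atomless, so their joint range $\{(\mu(E),\mu'(E)):E\in\mathcal A\}$ is convex \citep{Lyapunov}. The range contains $(0,0)$ and $(1,1)$ and is symmetric about $(\frac12,\frac12)$. For $0<t<1$ it therefore contains $(t,t)$, and if $\mu\ne\mu'$ it contains a neighborhood of $(t,t)$.

\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{The undominated case.} Let $f$ be levelwise linear. Let $x$ be its forecast for a list $E_1,\dots,E_N$, and let $y\ne x$. Choose $t$ strictly between $x_j$ and $y_j$ for some $j$, and different from all entries of $x$ and $y$.

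If $\Delta_j(t)=1$ then $x_j<t$, so $\mu_t(E_j)<c_t$. If $\Delta_j(t)=-1$ then $x_j>t$, so $\mu_t(E_j)>c_t$. At least one $\Delta_j(t)$ is nonzero. Hence $\sum_j(\mu_t(E_j)-c_t)\Delta_j(t)<0$, and at some point the truth vector $v$ satisfies
\[
0>\sum_j(v_j-c_t)\Delta_j(t)=(1-c_t)\sum_jv_j\Delta_j(t)-c_t\sum_j(1-v_j)\Delta_j(t).
\]
Thus (\ref{counts}) fails at $v$, which proves the first half of (a). If $c_t=t$, Lemma~\ref{threshold}(b) gives the first half of (b).

\medskip\noindent
\textbf{The dominated case.} If $f(\emptyset)>0$ or $f(\Omega)<1$, then $\lambda$ dominates $f$ outright on the list consisting of $\emptyset$ or of $\Omega$. Otherwise Proposition~\ref{separation} supplies a book at some level $t$, which in case (a) is balanced. We modify it so that $f$ takes only two values on it and a probability measure exchanges them.

We may assume $p,q\ge1$. Indeed, we can repeat the book until $G_t>1$ everywhere, then add $\emptyset$ to the $A_i$ and $\Omega$ to the $B_j$. Choose $a<t<b$ so close to $t$ that $f(A_i)<a$ and $f(B_j)>b$ for all $i,j$, and $G_u>0$ everywhere for all $u\in[a,b]$. Repeating the book again, we may assume
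\begin{equation}\label{large}
\min(p,q)\,(b-a)>4 .
\end{equation}
These operations preserve balance.

Let $Z$ be the set of $z\in\{0,1\}^{p+q}$ with
\[
\Big|\sum_{i\le p}z_i-pb\Big|\le2,\qquad\Big|\sum_{j\le q}z_{p+j}-qa\Big|\le2 .
\]
Every vector in a unit cube is an average of zero-one vectors whose coordinate sums are within $1$ of its own. To see this, lay end to end half-open intervals whose lengths are its coordinates, and record which of them meet $\theta+\mathbb Z$ for uniform $\theta\in[0,1)$. Applying this to the two blocks of coordinates shows that $\conv Z$ contains a neighborhood of
\[
y=(\underbrace{b,\dots,b}_{p},\underbrace{a,\dots,a}_{q}) .
\]

Take an event $H$ of small positive measure and split it into cells $H_z$, $z\in Z$, of positive measure. Let $H^k$ be the union of the cells with $z_k=1$. If $\lambda(H)$ is small enough, continuity gives
\[
f\big((A_i\setminus H)\cup H^i\big)<a<f\big(H^c\cup H^i\big),\qquad
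f\big(H^{p+j}\big)<b<f\big((B_j\setminus H)\cup H^{p+j}\big).
\]
Along chains joining these pairs of events we find $A_i'$ and $B_j'$ with $f(A'_i)=a$ and $f(B_j')=b$. Outside $H$, each $A_i'$ contains $A_i$ and each $B_j'$ is contained in $B_j$. On $H_z$, the new list has truth vector $z$.

Let $G'_u$ be the gain (\ref{G}) of the new list, for $u\in[a,b]$. Outside $H$ we have $G_u'\ge G_u>0$. On $H$, by (\ref{large}),
\[
G_u'\ge p(b-u)+q(u-a)-4>0 .
\]
By Lemma~\ref{exchange}, $y$ strongly dominates $f$ on the new list under every proper rule, and it dominates outright if $p=q$.

It remains to realize $y$ by a measure. Let $\ell$ be the vector of $\lambda$-measures of the new events. For small $\epsilon>0$, the vector $(y-\epsilon\ell)/(1-\epsilon)$ is a convex combination $\sum_{z\in Z}\pi_zz$. The probability measure
\[
\epsilon\lambda+(1-\epsilon)\sum_{z\in Z}\pi_z\,\lambda(\,\cdot\mid H_z)
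\]
is equivalent to $\lambda$ and gives the list the forecast $y$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Suppose the second alternative fails. By Theorem~\ref{thm2}(a), $f$ is levelwise linear. Put $\nu_t(E)=\mu_t(E\times\T)$, so that $\nu_t\ll\lambda_0$. By Fubini's theorem,
\begin{equation}\label{rot}
\int_\T\mu_t\big(E\times(R+\theta)\big)\,d\theta=\nu_t(E)\,|R| .
\end{equation}
Taking $E=\Omega_0$, we see that $|R|<t$ implies $|R|<c_t$, and that $|R|>t$ implies $|R|>c_t$. So $c_t=t$, and (\ref{sign}) holds by Proposition~\ref{structure}. Since $f(E\times(R+\theta))$ does not depend on $\theta$, (\ref{rot}) now gives
\begin{equation}\label{sign2}
\operatorname{sign}\big(f(E\times R)-t\big)=\operatorname{sign}\big(\nu_t(E)|R|-t\big).
\end{equation}

Let $0<u<t<1$ and $|R|=u/t$. By convexity there is $E_0$ with $\nu_u(E_0)=\nu_t(E_0)=t$. Then $f(E_0\times\T)=t$ and $f(E_0\times R)=u$, by (\ref{sign2}). Any $E$ with $\nu_t(E)=t$ has $f(E\times\T)=t$. It therefore has $f(E\times R)=u$ by hypothesis, and so $\nu_u(E)=t$. The joint range of $\nu_u$ and $\nu_t$ thus contains no neighborhood of $(t,t)$, which forces $\nu_u=\nu_t$. Calling the common measure $\nu$ and taking $R=\T$ in (\ref{sign2}), we get $f(E\times\T)=\nu(E)$.
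\end{proof}

\section{Proofs of Propositions \ref{transfer}--\ref{structure}}

\begin{proof}[Proof of Proposition \ref{transfer}]
We use only the indices $i$ with $d_i:=g_i-f_i\ne0$. Put $m_i=(f_i+g_i)/2$ and $\delta=\min(c,1-c)\min_i|d_i|$, and let $a=c-\delta/2$, $b=c+\delta/2$. The affine functions
\[
\ell_i^{\pm}(x)=c\pm\delta\,\frac{x-m_i}{d_i}
\]
map $[0,1]$ into itself. They satisfy $\ell_i^+(f_i)=\ell_i^-(g_i)=a$ and $\ell_i^+(g_i)=\ell_i^-(f_i)=b$.

For a large number $K$, let $M_i=\lceil Kw_id_i^2\rceil$. For each $i$ and each integer $0\le k<M_i$, form two questions $(i,R_0,R_1)$ whose arcs begin at $k/M_i$. In the first, $R_0$ and $R_1$ have lengths $\ell_i^+(0)$ and $\ell_i^+(1)$. In the second, they have lengths $\ell_i^-(0)$ and $\ell_i^-(1)$. Questions of the first kind are the $A_j$, and those of the second kind are the $B_j$. By (\ref{induced}), $f$ gives them the estimates $\ell_i^\pm(f_i)$ and $g$ gives them $\ell_i^\pm(g_i)$, as required.

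The number of arcs $[k/M,\,k/M+\ell)$, $0\le k<M$, that contain a given $\theta$ is within $1$ of $M\ell$. Also $|M_i-Kw_id_i^2|\le1$ and $|\ell_i^+-\ell_i^-|\le1$ on $[0,1]$. So at $(\omega,\theta)$, with $v=v_\omega$,
\begin{align*}
\sum_j(\one_{A_j}-\one_{B_j})&\ge\sum_iM_i\big(\ell_i^+(v_i)-\ell_i^-(v_i)\big)-2n\\
&\ge K\delta\sum_i2w_id_i(v_i-m_i)-3n\ =\ K\delta\,W(v)-3n .
\end{align*}
The last step uses $2d_i(v_i-m_i)=(v_i-f_i)^2-(v_i-g_i)^2$. Since $V$ is finite, one value of $K$ makes the right side positive whenever $W(v)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{separation}]
Fix $t\in(0,1)$, and let $\mathcal L=\{E:f(E)\le t\}$ and $\mathcal U=\{E:f(E)>t\}$.

\medskip\noindent\textbf{Separation.}
For the first assertion, let $\mathcal K$ be the convex cone generated by the functions $\one_A-\one_B$ with $A\in\mathcal L$, $B\in\mathcal U$. For the second, let it be generated by the functions $\one_A-t$ and $t-\one_B$.

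No member of $\mathcal K$ is everywhere positive. Such a member would have a positive minimum, so its coefficients could be made rational and then integral. Raising $t$ slightly would produce a book, which in the first case is balanced.

In the space of simple functions with the supremum norm, the everywhere positive functions form an open convex cone. By the Hahn--Banach theorem, some linear functional is positive on this cone and nonpositive on $\mathcal K$. After normalization it is a finitely additive probability $\mu$, and
\begin{equation}\label{weak}
\mu\le c\ \text{ on }\mathcal L,\qquad\mu\ge c\ \text{ on }\mathcal U .
\end{equation}
Here $c=\sup_{\mathcal L}\mu$ in the first case, and $c=t$ in the second.

\medskip\noindent\textbf{Countable additivity.}
Let $\gamma=\lim_{\epsilon\downarrow0}\sup\{\mu(E):\lambda(E)\le\epsilon\}$. We show that $\gamma=0$. Choose events $N_k$ with $\lambda(N_k)\le2^{-k}$ and $\mu(N_k)\ge\gamma-2^{-k}$. The events $S_k=\bigcup_{j\ge k}N_j$ decrease, with $\lambda(S_k)\to0$ and $\mu(S_k)\ge\gamma$.

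Since $f(\emptyset)=0$, we can fix $k$ with $S_k\in\mathcal L$. Take a chain $(C_r)$ from $S_k$ to $\Omega$, and let $r_0$ be the largest $r$ with $C_r\in\mathcal L$. It exists by continuity, and $r_0<1$ because $f(\Omega)=1$. For $r>r_0$ we have $C_r\in\mathcal U$, hence $C_r\setminus S_l\in\mathcal U$ for large $l\ge k$. By (\ref{weak}),
\[
\mu(C_r)=\mu(C_r\setminus S_l)+\mu(S_l)\ge c+\gamma\ge\mu(C_{r_0})+\gamma .
\]
Now let $r_l\downarrow r_0$ strictly. For $l\ge k$, the events $C_{r_l}\setminus C_{r_0}$ and $S_l$ are disjoint, and each has $\mu$-measure at least $\gamma$. The $\lambda$-measure of their union tends to $0$. So $\gamma\ge2\gamma$, and $\gamma=0$. It follows that $\mu$ is countably additive and $\mu\ll\lambda$.

\medskip\noindent\textbf{Strictness.}
Every event of positive $\mu$-measure has a subevent $D$ with $\mu(D)>0$ and $\lambda(D)$ as small as we please: split it into finitely many pieces of small $\lambda$-measure. Taking such a $D$ with $D\in\mathcal L$ and $D^c\in\mathcal U$ gives $0<\mu(D)\le c\le\mu(D^c)<1$.

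If $f(B)>t$, then $\mu(B)\ge c>0$. Choose such a $D\subseteq B$ with $B\setminus D\in\mathcal U$. Then $\mu(B)>\mu(B\setminus D)\ge c$. If $f(A)<t$, then $\mu(A^c)\ge1-c>0$. Choose such a $D\subseteq A^c$ with $A\cup D\in\mathcal L$. Then $\mu(A)<\mu(A\cup D)\le c$. So $\mu_t=\mu$ and $c_t=c$ satisfy Definition~\ref{levelwise}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{structure}]
A family that satisfies Definition~\ref{levelwise} with $c_t=t$ satisfies (\ref{test}). Indeed, $\mu_u(E)\le u$ implies $f(E)\le u<t$, which implies $\mu_t(E)<t$.

Now let $(\mu_t)$ be any family satisfying (\ref{test}). We first show that it is continuous in $t$. Let $u<t$, $x=\mu_u(E)$ and $y=\mu_t(E)$. If $x\ge u$, convexity puts $(u,\,yu/x)$ in the joint range of $\mu_u$ and $\mu_t$. Then $yu/x<t$ by (\ref{test}), so $y-x\le(t-u)/u$. If $x<u$, the range contains $\big(u,\,1-(1-y)(1-u)/(1-x)\big)$, and (\ref{test}) gives $y-x\le(t-u)/(1-u)$. Applying this also to $E^c$, we obtain
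\[
|\mu_t(E)-\mu_u(E)|\le\frac{t-u}{\min(u,1-u)} .
\]

So $t\mapsto\mu_t(E)-t$ is continuous. By (\ref{test}), once it is nonpositive it is negative at all larger $t$. Hence there is a unique $F(E)\in[0,1]$ such that $\mu_t(E)-t$ has the sign of $F(E)-t$ for all $t\in(0,1)$. The sets $\{F>t\}=\{\mu_t>t\}$ and $\{F<t\}=\{\mu_t<t\}$ are open for the distance $\lambda(E\triangle E')$. Thus $F$ is a continuous, levelwise coherent forecast satisfying (\ref{sign}).

If the family came from $f$ through Definition~\ref{levelwise}, then $f(E)<t$ implies $F(E)<t$, and $f(E)>t$ implies $F(E)>t$. So $F=f$.

If two families for $f$ differed at $t$, convexity would give $E$ with $\mu_t(E)<t<\mu_t'(E)$, contradicting (\ref{sign}). Finally, a constant family $\mu$ corresponds to $f=\mu$. Conversely, a continuous forecast that is a probability measure is absolutely continuous with respect to $\lambda$, and so corresponds to a constant family.
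\end{proof}

\section{Generalizations}

We return to the setting of Theorem~\ref{thm1}.

\subsection{Keeping the original events}

If $f\in(0,1)^n$ is incoherent, a coherent rival dominates it outright on a questionnaire that includes the original events, that is, the questions $(i,\emptyset,\T)$.

To see this, move the nearest coherent forecast slightly toward the average of $V$. The resulting $g$ is coherent and still satisfies (\ref{W}) with unit weights. If $E_i$ is $\emptyset$ or $\Omega$, then $g_i$ is its truth value, and this event cannot count against $g$ in (\ref{counts}). All the other $f_i$ and $g_i$ lie in a compact interval $J\subset(0,1)$. So the original events move either sum in (\ref{counts}) in the wrong direction by at most $n$, and only for $t\in J$.

A questionnaire from Proposition~\ref{transfer} moves both sums in the right direction by at least $1$ for $t\in[a,b)$, and leaves them unchanged for other $t$. Since $c$ is arbitrary, finitely many of the intervals $(a,b)$ cover $J$. Add $n+1$ copies of each corresponding questionnaire to the original events, and apply Lemma~\ref{threshold}(a).

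\subsection{Conditional forecasts}

Suppose $f_i$ is an estimate of $E_i$ given an event $H_i$, and that questions with index $i$ are struck from the list when $H_i$ fails. The proof of Proposition~\ref{transfer} uses equally many $A_j$ and $B_j$ for each index, so the surviving list has equally many of each. The same estimate holds with $W$ summed over those $i$ for which $\omega\in H_i$. Hence any strong domination between conditional forecasts under the quadratic rule becomes outright domination on a questionnaire. Dominations of this kind underlie the argument of \citet{BP} for updating by conditionalization.

\subsection{Questions fixed in advance}

If we ask only about proper rules, one family of questions serves for all forecasts that are not too close to coherence. The idea resembles a theorem of \citet{PST}, in which independent noise turns a comparison of moments into stochastic dominance.

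Fix $0<\eta\le1/10$ and put $y(m,x)=m+\eta x\,m(1-m)$. For $i\le n$, $m\in(0,1)$ and $\rho\in\T$, let $Q_{i,m,\rho}$ be the question with index $i$ whose arcs $R_0,R_1$ begin at $\rho$ and have lengths $y(m,0),y(m,1)$. The \textbf{averaged penalty} of $f$ at $(\omega,\theta)$ is
\[
\sum_{i=1}^n\int_0^1\!\!\int_\T s\big(\one_{Q_{i,m,\rho}}(\omega,\theta),\,f(Q_{i,m,\rho})\big)\,d\rho\,dm .
\]

\begin{thm}\label{thm3}
Let $g$ be the coherent forecast nearest to $f$, and suppose $\|f-g\|>8\eta\sqrt n$. Then, for every proper rule and every $(\omega,\theta)$, the averaged penalty of $g$ is smaller than that of $f$.
\end{thm}

\begin{proof}
Write $S(\pi,z)=\pi s(1,z)+(1-\pi)s(0,z)$ and $\varphi(z)=-S(z,z)$. By \citet[Proposition~2]{Predd}, $\varphi$ is bounded, strictly convex and differentiable on $(0,1)$, and $S(\pi,z)=-\varphi(z)-\varphi'(z)(\pi-z)$ there. Integration by parts gives
\begin{equation}\label{stieltjes}
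S(\pi,a)-S(\pi,b)=\int_a^b(\pi-z)\,d\varphi'(z)\qquad(0<a<b<1).
\end{equation}
Integrating over $\rho$ shows that the averaged penalty is $\sum_i\bar s(v_i,f_i)$, where $v=v_\omega$ and
\[
\bar s(e,x)=\int_0^1S\big(y(m,e),y(m,x)\big)\,dm\qquad(e\in\{0,1\}).
\]
Both $y(m,e)/y(m,x)$ and $(1-y(m,e))/(1-y(m,x))$ are at most $1/(1-\eta)$. The integrand is therefore at most $-\varphi(y(m,x))/(1-\eta)$, so $\bar s$ is finite.

For $u\in[0,1]$, the map $m\mapsto y(m,u)$ is an increasing bijection of $(0,1)$. Call its inverse $m(z,u)$. At $m=m(z,u)$,
\[
\frac{\partial m}{\partial u}=-\frac{\eta\,m(1-m)}{1+\eta u(1-2m)},\qquad y(m,e)-z=\eta\,m(1-m)(e-u).
\]
Let $x<x'$. Insert (\ref{stieltjes}) into $\bar s(e,x)-\bar s(e,x')$ and exchange the integrals, which is allowed because the integrand has constant sign. For fixed $z$, substitute $m=m(z,u)$. The result is
\[
\bar s(e,x)-\bar s(e,x')=\int_x^{x'}(e-u)h(u)\,du,\qquad
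h(u)=\eta^2\int_0^1\frac{m^2(1-m)^2}{1+\eta u(1-2m)}\,d\varphi'(z).
\]

Now $z(1-z)=m(1-m)\,(1+\eta u(1-m))(1-\eta um)$, and the product of the last two factors lies in $[1-\eta,1+\eta]$. With $C=\eta^2\int_0^1z^2(1-z)^2d\varphi'(z)$, we get
\[
(1+\eta)^{-3}C\le h(u)\le(1-\eta)^{-3}C .
\]
The constant $C$ is positive by strict convexity, and finite because $\bar s$ is. Since $\eta\le1/10$, it follows that $|h(u)-C|\le4\eta C$. By (\ref{pyth}), the averaged penalty of $f$ exceeds that of $g$ by at least
\[
\frac C2\big(\|v-f\|^2-\|v-g\|^2\big)-4\eta C\sum_i|f_i-g_i|
\ \ge\ \frac C2\,\|f-g\|\big(\|f-g\|-8\eta\sqrt n\big)>0 .\qedhere
\]
\end{proof}

\subsection{Open question}

Theorem~\ref{thm2} uses continuity of the forecast twice: to make the separating measures countably additive, and to bring the events of a book to two common values. We do not know a comparable description of the discontinuous forecasts that escape outright domination on every finite list.

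\end{document}
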